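# ON REGULARIZATION OF ARBITRARY ORDER FOR ILL-POSED QUADRATIC MINIMIZATION PROBLEMS WITH POINTWISE BOUNDS UNDER A DENSITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-squares problems on a convex set, with errors in the operator and in the right-hand side. Jaćimović, Krnić and Obradović obtained rates of every order $p$ under the power source condition, and left open whether this is possible under the projected source condition. For general convex sets we show that it is not: for every operator with nonclosed range, every method fails on a suitable half-space when $p>1$. For sufficiently smooth pointwise bounds and finitely smoothing operators, we construct methods that attain the order of the unconstrained problem for every $p>0$. The sets on which a bound is inactive must satisfy a measure density condition, and for two-sided bounds the projected function is assumed continuous. The methods consist of convex minimizations and threshold tests, and the parameter can be chosen without knowing $p$.

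*2020 Mathematics Subject Classification:* Primary 47A52; Secondary 65J20.

*Key words and phrases:* ill-posed problems, convex constraints, projected source condition, saturation.

## 1. Introduction

Let $A:H\to F$ be a bounded linear operator between real Hilbert spaces, let $U\subseteq H$ be closed and convex, and let $f\in F$. Our subject is the problem

$$\tfrac12\|Au-f\|^2\to\inf,\qquad u\in U. \tag{1.1}$$

Its solution set $U_*$ is assumed nonempty. We denote by $u_*$ the *normal solution*, that is, the element of least norm in $U_*$, and put $r=\|Au_*-f\|$. The available data are $A_\eta$ and $f_\delta$, where

$$\|A-A_\eta\|\le\eta\le1,\qquad \|f-f_\delta\|\le\delta. \tag{1.2}$$

Rates of convergence require information about $u_*$. Write $|A|=(A^*A)^{1/2}$, and let $\Pi_U$ be the metric projection onto $U$. The *power* and the *projected source conditions* of order $p>0$ are, respectively,

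$$u_*=|A|^ph,\qquad h\in H, \tag{1.3}$$

$$u_*=\Pi_U(|A|^ph),\qquad h\in H. \tag{1.4}$$

Jaćimović, Krnić and Obradović [4] adapted the spectral methods of [11] to problem (1.1). Their main theorem [4, Theorem 3.1] concerns a method of qualification $p_0$ and condition (1.3) with $p\le2p_0-1$. Up to an additional term $o(\eta^{p/(p+2)})$, it gives

$$\|u_\alpha-u_*\|+\frac{\|A_\eta(u_\alpha-u_*)\|}{\sqrt\alpha}=O\Big(\alpha^{p/2}+\frac{\eta+\delta}{\sqrt\alpha}+\frac{r\eta}{\alpha}\Big). \tag{1.5}$$

For $\alpha=(\eta+\delta)^{2/(p+1)}+(r\eta)^{2/(p+2)}$ the right-hand side has the order familiar from unconstrained problems,

$$O\big((\eta+\delta)^{p/(p+1)}+(r\eta)^{p/(p+2)}\big). \tag{1.6}$$

Condition (1.3) is restrictive when the constraint is active. For example, cutting off a smooth function creates a kink, and truncation preserves the Sobolev space $H^s$ only for $s<3/2$ (see [9]). Condition (1.4) allows such solutions. Under (1.4), however, [4, Theorem 3.2] covers only the Tikhonov method, and its rate does not go beyond $\sqrt\delta$. The authors note that they know of no method of higher qualification for which their main theorem holds under (1.4).

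The rate $\sqrt\delta$ under a projected source condition goes back to Neubauer [8]; see also [3, 5]. He also obtained $\delta^{2/3}$ for sets with smooth boundary, under a different source condition. For pointwise bounds, D. and G. Wachsmuth [13] study the Tikhonov method under a source condition combined with a condition on the active sets. Sprung and Hohage [10] treat all orders for quadratic penalties without constraints, and a third-order variational source condition for Bregman iteration with convex penalties. We know of no earlier result giving (1.6) for all $p$ under (1.4) for solutions with kinks.

Our main result, Theorem 3.3, provides this for pointwise bounds in $L^2(\Omega)$, where $\Omega$ is a bounded Lipschitz domain. It proves (1.5) and (1.6) under (1.4) for **every** $p>0$, with the following assumptions.

- The norm $\|Ae\|$ dominates the $H^{-a}$ norm of $e$, and $w=|A|^ph$ and the bounds belong to $H^{ap}$.
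- The sets on which a bound is inactive satisfy a measure density condition, with a known lower bound for the density.
- For two-sided bounds, $w$ and the bounds are continuous, and the bounds are strictly separated.

For the inverse Dirichlet Laplacian on a smooth domain in $\mathbb R^d$ and $p>3d/4$, these assumptions hold for every $h$ and almost every pair of constant bounds.

Some restriction on $U$ is unavoidable. By Theorem 3.4, if the range of $A$ is not closed, any prescribed rate $o(\sqrt\delta)$ fails for every method on a suitable half-space, even when (1.4) holds for all $p$. Thus, for general convex sets, the question raised in [4] has a negative answer. We also show that the density condition cannot be omitted, and that the methods of [4] do not satisfy the conclusion of Theorem 3.3.

The methods are described in Section 2. They alternate Tikhonov steps with a *corrector*, and the methods of [4] turn out to be the fixed points for certain linear correctors. Alternating a data step with a model step is a familiar idea [1, 12]. Our nonlinear corrector uses the classical description of nonnegative solutions of moment problems by positive parts [7]. It is close in spirit to the local reconstruction of shapes from cell averages in [2]. Section 3 contains the error estimates, including a sharpening of [4, Theorem 3.1] for arbitrary $U$, followed by the negative results.

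## 2. Source conditions and regularization methods

### 2.1. Regularization with a corrector

Fix $\alpha>0$. For $z\in H$, let $Tz$ be the minimizer of $\|A_\eta u-f_\delta\|^2+\alpha\|u-z\|^2$ over $U$. Equivalently, $u=Tz$ is the unique element of $U$ satisfying

$$\langle A_\eta^*(A_\eta u-f_\delta)+\alpha(u-z),v-u\rangle\ge0,\qquad\forall v\in U. \tag{2.1}$$

A *corrector* is a map $S:U\to H$. It generates the sequence

$$u^0=T0,\qquad u^{j+1}=TSu^j. \tag{2.2}$$

The methods of [4] are defined by Borel functions $g_\alpha$ on an interval containing $[0,\|A_\eta\|^2]$. After a rescaling of $\alpha$, the conditions imposed there are

$$\lambda g_\alpha(\lambda)\le1,\qquad(\lambda+\alpha)^{-1}\le g_\alpha(\lambda)\le\alpha^{-1}, \tag{2.3}$$

$$\lambda^q(1-\lambda g_\alpha(\lambda))\le\gamma\alpha^q,\qquad0\le q\le p_0. \tag{2.4}$$

The approximation $u_\alpha\in U$ is the solution of

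$$\langle g_\alpha(A_\eta^*A_\eta)^{-1}u_\alpha-A_\eta^*f_\delta,v-u_\alpha\rangle\ge0,\qquad\forall v\in U. \tag{2.5}$$

**Lemma 2.1.** *Assume (2.3). Put $s_\alpha(\lambda)=(\lambda+\alpha-1/g_\alpha(\lambda))/\alpha$ and $S=s_\alpha(A_\eta^*A_\eta)$. Then $u_\alpha=TSu_\alpha$, and*

$$0\le s_\alpha(\lambda)\le\min\{1,\lambda/\alpha\},\qquad\|Sv\|\le\alpha^{-1/2}\|A_\eta v\|.$$

*Proof.* Since $g_\alpha(A_\eta^*A_\eta)^{-1}=A_\eta^*A_\eta+\alpha(I-S)$, inequality (2.5) is (2.1) with $z=Su_\alpha$. Condition (2.3) says that $\max\{\lambda,\alpha\}\le1/g_\alpha(\lambda)\le\lambda+\alpha$. This gives the bounds on $s_\alpha$, and hence $s_\alpha(\lambda)^2\le\lambda/\alpha$. □

### 2.2. Projected source condition and pointwise bounds

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $H=L^2(\Omega)$, and let

$$U=\{u\in L^2(\Omega):b_-\le u\le b_+\text{ a.e.}\}. \tag{2.6}$$

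We admit two cases. In the *one-sided case*, $b_-\in L^2(\Omega)$ and $b_+=+\infty$. In the *two-sided case*, $b_\pm\in C(\overline\Omega)$ and $b_-<b_+$ on $\overline\Omega$. In both cases $\Pi_Uw=\min\{b_+,\max\{b_-,w\}\}$. The *gaps* of $w$ are the function $w-b_-$ and, in the two-sided case, also $b_+-w$.

By $H^s(\Omega)$, $s\ge0$, we mean the space of restrictions of functions from $H^s(\mathbb R^d)$. For $a>0$ put

$$\|e\|_{H^{-a}}=\sup\{\langle e,\phi\rangle:\phi\in C_c^\infty(\Omega),\ \|\phi\|_{H^a(\mathbb R^d)}\le1\}.$$

To obtain power rates we shall assume that $A$ smooths by at most $a$ derivatives:

$$\|e\|_{H^{-a}}\le c_A\|Ae\|,\qquad e\in H. \tag{2.7}$$

Let $Q=(-\frac12,\frac12)^d$. Fix $\kappa>0$ such that, for all sufficiently small $t>0$,

$$\operatorname{meas}\big(\Omega\cap(x+tQ)\big)\ge3\kappa t^d,\qquad\forall x\in\Omega. \tag{2.8}$$

Every sufficiently small $\kappa$ has this property.

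**Definition 2.1.** A function $w\in L^2(\Omega)$ is *$\kappa$-regular* if there is $t_0>0$ such that each gap $v$ of $w$ satisfies

$$\operatorname{meas}\{y\in\Omega\cap(x+tQ):v(y)\ge0\}\ge3\kappa t^d \tag{2.9}$$

for all $t\le t_0$ and almost all $x$ with $v(x)>0$. In the two-sided case we also require that $w\in C(\overline\Omega)$ or $w\in U$.

By (2.8), every $w\in U$ is $\kappa$-regular, so the definition adds nothing to (1.3). If $u_*=\Pi_Uw$, then (2.9) holds with some $\kappa$ whenever the sets $\{u_*>b_-\}$ and $\{u_*<b_+\}$ satisfy a uniform interior cone condition. Their boundaries may have corners, and $w$ need not cross the bounds transversally.

**Example 2.1.** *Let $\partial\Omega$ be smooth, and let $A$ be the inverse of $-\Delta$ with the Dirichlet condition. Then (2.7) holds with $a=2$, and $R(|A|^p)\subset H^{2p}(\Omega)$ for all $p>0$. If $p>3d/4$ and $h\in H$, then $w=|A|^ph$ is $\frac18$-regular for almost every pair of constants $b_-<b_+$.*

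*Proof.* The identity $\langle e,\phi\rangle=\langle Ae,-\Delta\phi\rangle$ gives (2.7). The inclusion follows from elliptic regularity and interpolation.

If $p>3d/4$, then $w\in C^d(\overline\Omega)$ and $w=0$ on $\partial\Omega$. By Sard's theorem, almost every number is a nonzero regular value of $w$. For such $b_\pm$, the open sets $\{w>b_-\}$ and $\{w<b_+\}$ are empty or have $C^1$ boundary. A bounded open set with $C^1$ boundary occupies a proportion at least $\frac12-o(1)$ of $x+tQ$ as $t\to0$, uniformly over its points $x$. This proves (2.8) and (2.9). □

If $w$ crosses a bound in this example, then $\nabla u_*$ has a jump, and (1.3) fails for every exponent $\ge3/4$. The theorems of [4] then give no more than $\sqrt\delta$, whereas Theorem 3.3 gives $\delta^{p/(p+1)}$.

### 2.3. A corrector for pointwise bounds

Let $D=(-1,1)^d$. Fix $\chi\in C^\infty(\mathbb R^d)$ that is positive on $D$ and zero elsewhere. Fix an integer $m\ge0$, which will play the role of the qualification. Let $\mathcal P$ be the space of polynomials of degree at most $m$, with the norm $\|P\|_\infty=\sup_D|P|$. We write $P^+=\max\{P,0\}$.

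Let $D'\subseteq D$ have positive measure. The moments of $V\in L^2(D')$ are measured by the seminorm

$$N(V)=\max\Big\{\int_{D'}\chi Vq:\ q\in\mathcal P,\ \|q\|_\infty\le1\Big\}.$$

The following fact is a special case of the theory in [7]. We include its proof.

**Lemma 2.2.** *For $0\le V\in L^2(D')$, the convex function*

$$\Phi(P)=\int_{D'}\chi\big(\tfrac12(P^+)^2-VP\big),\qquad P\in\mathcal P,$$

*has a minimizer $P_V$. The function $P_V^+$ is uniquely determined a.e. on $D'$, and $N(P_V^+-V)=0$.*

*Proof.* If $V=0$, take $P_V=0$. Otherwise, let $P\ne0$. Either $P>0$ on a subset of $D'$ of positive measure, or $P<0$ a.e. on $D'$. In both cases $\Phi(\tau P)\to+\infty$ as $\tau\to+\infty$. A finite convex function on a finite-dimensional space with this property attains its minimum.

The Euler equation is $N(P_V^+-V)=0$. Two minimizers therefore satisfy $\int_{D'}\chi(P_1^+-P_2^+)(P_1-P_2)=0$, which forces $P_1^+=P_2^+$ a.e. on $D'$. □

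We keep the fitted function only if its support is not too small:

$$\mathcal CV=\begin{cases}P_V^+,&\text{if }\operatorname{meas}\{y\in D':P_V(y)>0\}\ge\kappa,\\0,&\text{otherwise.}\end{cases}$$

Now let $t>0$, and let $k$ run over those points of $\mathbb Z^d$ for which the cell $t(k+Q)$ meets $\Omega$. For a function $v$ on $\Omega$ put

$$D_k=\{y\in D:t(k+y)\in\Omega\},\qquad v_k(y)=v(t(k+y)).$$

On the $k$th cell we use $N$ and $\mathcal C$ with $D'=D_k$, and we abbreviate $B_\pm=(b_\pm)_k$. For $v\in U$, define $S_tv$ cell by cell, setting on $Q\cap D_k$

$$(S_tv)_k=\begin{cases}\min\{B_+,\,B_-+\mathcal C(v_k-B_-)\},&\text{if }\int_{D_k}\chi\,\big(v_k-\frac{B_-+B_+}2\big)\le0,\\[2pt]\max\{B_-,\,B_+-\mathcal C(B_+-v_k)\},&\text{otherwise.}\end{cases} \tag{2.10}$$

In the one-sided case the first line is always used.

Our method is (2.2) with $S=S_t$. Each step requires one Tikhonov problem and $O(t^{-d})$ independent convex problems in $\dim\mathcal P$ unknowns.

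## 3. Convergence of the regularization methods

We use the notation

$$\|e\|_\alpha^2=\|e\|^2+\frac{\|A_\eta e\|^2}\alpha,\qquad K=\Big(I+\frac{A_\eta^*A_\eta}\alpha\Big)^{-1/2},\qquad\nu=\frac{\delta+\eta\|u_*\|}{\sqrt\alpha}+\frac{r\eta}\alpha.$$

Since $\|e\|_\alpha=\|K^{-1}e\|$, we have $\langle y,e\rangle\le\|Ky\|\,\|e\|_\alpha$.

### 3.1. Auxiliary results

**Lemma 3.1.** *Let $U$ be any closed convex set, and let $\Pi_Uz_*=u_*$. Then, for every $z\in H$, the error $e=Tz-u_*$ satisfies*

$$\|e\|_\alpha^2\le\langle z-z_*,e\rangle+\nu\|e\|_\alpha. \tag{3.1}$$

*Proof.* Taking $v=u_*$ in (2.1) gives

$$\alpha\|e\|_\alpha^2\le\alpha\langle z-u_*,e\rangle-\langle A_\eta u_*-f_\delta,A_\eta e\rangle.$$

The vector $A_\eta u_*-f_\delta$ differs from $Au_*-f$ by at most $\delta+\eta\|u_*\|$. The optimality of $u_*$ gives $\langle Au_*-f,Ae\rangle\ge0$, so $\langle Au_*-f,A_\eta e\rangle\ge-r\eta\|e\|$. Finally, $\langle z_*-u_*,e\rangle\le0$ by the characterization of the projection. Together these inequalities yield (3.1). □

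The next lemma is the central step. In general, monotonicity of a projection gives only a square-root estimate in terms of the moments. Here it gives a linear one.

**Lemma 3.2.** *Let $W\in L^2(D')$. Suppose that either $W\le0$ a.e. on $Q\cap D'$, or $\operatorname{meas}\{y\in D':W(y)\ge0\}\ge3\kappa$. Then, for every $0\le V\in L^2(D')$,*

$$\|\mathcal CV-W^+\|_{L^2(Q\cap D')}\le C\Big(N(V-W^+)+\inf_{P\in\mathcal P}\|W-P\|_{L^2(D')}\Big),$$

*where $C$ depends only on $d,m,\chi,\kappa$.*

*Proof.* There is $c>0$ such that

$$\int_E\chi|Rq|\ge c\|R\|_\infty\|q\|_\infty \tag{3.2}$$

for all $R,q\in\mathcal P$ and all $E\subseteq D$ with $\operatorname{meas}E\ge\kappa/2$. Indeed, for $R$ and $q$ of norm one, the infimum over $E$ is positive because $\chi|Rq|>0$ a.e. on $D$. This infimum depends continuously on $(R,q)$, and the unit sphere of $\mathcal P$ is compact.

Fix $P\in\mathcal P$ and put

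$$\varepsilon=N(V-W^+)+\|W-P\|_{L^2(D')},\qquad G=P_V^+-P^+,\qquad q=P_V-P.$$

By Lemma 2.2, $N(G)\le C\varepsilon$. Since $Gq\ge0$ pointwise,

$$\int_{D'}\chi|Gq|=\int_{D'}\chi Gq\le C\varepsilon\|q\|_\infty.$$

Comparison with (3.2) gives the following assertion, which is also trivially true if $q=0$.

$(*)$ *If $G$ coincides with some $R\in\mathcal P$ on a subset of $D'$ of measure at least $\kappa/2$, then $\|R\|_\infty\le C\varepsilon$.*

Consider the following subsets of $D'$:

$$E_0=\{P_V>0,\ P>0\},\qquad E_1=\{P_V>0\ge P\},\qquad E_2=\{P>0\ge P_V\}.$$

On these sets $G$ equals $P_V-P$, $P_V$ and $-P$, respectively. We claim that

$$\operatorname{meas}E_0<\kappa\quad\Longrightarrow\quad\|W^+\|_{L^2(Q\cap D')}\le C\varepsilon. \tag{3.3}$$

This is clear if $W\le0$ on $Q\cap D'$. Otherwise $\{W\ge0\}\setminus E_0$ has measure at least $2\kappa$, and it is covered by $E_2$ and $E_3=\{W\ge0\ge P\}$. If $\operatorname{meas}E_2\ge\kappa$, then $\|P\|_\infty\le C\varepsilon$ by $(*)$. If $\operatorname{meas}E_3\ge\kappa$, the same bound follows from (3.2), applied to the polynomials $P$ and $1$, because $|P|\le|W-P|$ on $E_3$. In either case $\|W\|_{L^2(D')}\le C\varepsilon$, and (3.3) is proved.

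Three cases remain.

1. Suppose $\operatorname{meas}(E_0\cup E_1)<\kappa$. Then $\mathcal CV=0$, and (3.3) applies.
2. Suppose $\operatorname{meas}(E_0\cup E_1)\ge\kappa$ and $\operatorname{meas}E_0\ge\kappa/2$. Then $\mathcal CV=P_V^+$, and $\|P_V-P\|_\infty\le C\varepsilon$ by $(*)$.
3. Suppose $\operatorname{meas}(E_0\cup E_1)\ge\kappa$ and $\operatorname{meas}E_0<\kappa/2$. Then $\operatorname{meas}E_1\ge\kappa/2$, so $\|P_V\|_\infty\le C\varepsilon$ by $(*)$, and (3.3) applies as well.

In each case $\|\mathcal CV-W^+\|_{L^2(Q\cap D')}\le C\varepsilon$. □

To sum this estimate over the cells, put

$$N_t(e)^2=t^d\sum_kN(e_k)^2,\qquad\omega_t(v)^2=t^d\sum_k\inf_{P\in\mathcal P}\|v_k-P\|^2_{L^2(D_k)}.$$

Let $\mathcal E_t(w)$ be the sum of $\omega_t(v)$ over the gaps $v$ of $w$.

**Lemma 3.3.** *Let $U$ be given by (2.6), and let $w$ be $\kappa$-regular. There is $t_0(w)\in(0,1]$ such that*

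$$\|S_tv-\Pi_Uw\|\le C_0\big(N_t(v-\Pi_Uw)+\mathcal E_t(w)\big),\qquad v\in U,\quad t\le t_0(w).$$

*The constant $C_0$ depends only on $d,m,\chi,\kappa$ and the bounds.*

*Proof.* Write $u=\Pi_Uw$. Choose $t_0(w)$ so that (2.8) and (2.9) hold for $t\le t_0(w)$. In the two-sided case put $\ell=\min(b_+-b_-)$. If in that case $w\notin U$, decrease $t_0(w)$ so that the gaps, which are then uniformly continuous, oscillate by at most $\ell/4$ on each set $\Omega\cap t(k+D)$.

Consider a cell on which the first line of (2.10) is used; the second line is symmetric.

Suppose first that $w_k\le B_+$ a.e. on $D_k$. Then $u_k=B_-+W^+$, where $W=w_k-B_-$. Since $y+Q\subset D$ for $y\in Q$, condition (2.9) shows that $W$ satisfies the hypothesis of Lemma 3.2. Taking the minimum with $B_+$ does not increase the distance from $u_k$. Therefore

$$\|(S_tv)_k-u_k\|_{L^2(Q\cap D_k)}\le C\Big(N(v_k-u_k)+\inf_P\|W-P\|_{L^2(D_k)}\Big). \tag{3.4}$$

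Otherwise we are in the two-sided case with $w\notin U$. The choice of $t_0(w)$ gives

$$u_k\ge B_+-\frac\ell4\ge\frac{B_-+B_+}2+\frac\ell4\qquad\text{on }D_k.$$

By the test in (2.10), $N(v_k-u_k)\ge\frac\ell4\int_{D_k}\chi$. This integral is bounded below by (3.2), since $\operatorname{meas}D_k\ge3\kappa$ by (2.8). The left-hand side of (3.4) is at most $\max(b_+-b_-)$, so (3.4) holds in this case too.

It remains to square (3.4), multiply by $t^d$ and sum over $k$. □

**Lemma 3.4.** *Let $0<t\le1$.*

(a) *For all $a,\varepsilon>0$ there is $C_\varepsilon$, independent of $t$ and $e$, such that*

$$N_t(e)\le C_\varepsilon t^{-a}\|e\|_{H^{-a}}+\varepsilon\|e\|.$$

(b) *If $0\le s\le m+1$, then $\omega_t(v)\le Ct^s\|v\|_{H^s(\Omega)}$. Moreover, $\omega_t(v)\to0$ as $t\to0$ for every $v\in L^2(\Omega)$.*

*Proof.* (a) Put $X=N_t(e)$. Choose $q_k\in\mathcal P$ with $\|q_k\|_\infty\le N(e_k)$ and $\int_{D_k}\chi e_kq_k=N(e_k)^2$. The function $\phi(x)=\sum_k(\chi q_k)(x/t-k)$ then satisfies $\int_\Omega e\phi=X^2$.

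For $0<\tau<1$, take $\theta\in C_c^\infty(\Omega)$ with $0\le\theta\le1$, equal to $1$ at the points of $\Omega$ whose distance from $\partial\Omega$ is at least $\tau t$, and with derivatives of order $i$ bounded by $C_i(\tau t)^{-i}$. Since $\partial\Omega$ is Lipschitz, the part of $t(k+D)$ within distance $\tau t$ of $\partial\Omega$ has measure at most $C\tau t^d$. The cubes $t(k+D)$ have bounded overlap. Consequently,

$$\|(1-\theta)\phi\|_{L^2(\Omega)}\le C\sqrt\tau\,X,\qquad\|\theta\phi\|_{H^i(\mathbb R^d)}\le C_{i,\tau}t^{-i}X,\quad i=0,1,\dots.$$

By the interpolation inequality for Sobolev norms, the second bound also holds with $a$ in place of $i$. Thus

$$X^2\le C_{a,\tau}t^{-a}X\|e\|_{H^{-a}}+C\sqrt\tau\,X\|e\|.$$

Choose $\tau$ with $C\sqrt\tau\le\varepsilon$.

(b) Extend $v$ to $\mathbb R^d$, and let $\pi$ be the orthogonal projection of $L^2(D)$ onto $\mathcal P$. Consider the linear map $v\mapsto(t^{d/2}(v_k-\pi v_k))_k$ with values in $\ell^2(L^2(D))$. Its norm on $L^2(\mathbb R^d)$ is at most $C$. Its norm on $H^{m+1}(\mathbb R^d)$ is at most $Ct^{m+1}$, by the Bramble–Hilbert inequality $\|V-\pi V\|_{L^2(D)}\le C\|\nabla^{m+1}V\|_{L^2(D)}$. Interpolation proves the estimate, and the last assertion follows by density. □

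### 3.2. Arbitrary convex sets

**Theorem 3.1.** *Let $U$ be closed and convex, and let $u_*=\Pi_Uz_*$. Suppose there are $\bar z\in H$ and $\beta\ge0$ such that $\|K(\bar z-z_*)\|\le\beta$ and*

$$\|Sv-\bar z\|\le\frac{\|A_\eta(v-u_*)\|}{\sqrt\alpha}+\frac14\|v-u_*\|+\beta,\qquad\forall v\in U. \tag{3.5}$$

*Then the sequence (2.2) satisfies*

$$\|u^j-u_*\|_\alpha\le(3/4)^j\|\bar z\|+10(\beta+\nu).$$

*Every fixed point $u$ of $TS$ satisfies $\|u-u_*\|_\alpha\le10(\beta+\nu)$.*

*Proof.* Let $z\in H$ and $e=Tz-u_*$. Put $L=\|z-\bar z\|$, $\mu=\beta+\nu$, $x=\|e\|$ and $y=\|A_\eta e\|/\sqrt\alpha$. By Lemma 3.1,

$$x^2+y^2\le Lx+\mu\sqrt{x^2+y^2}.$$

Hence $\|e\|_\alpha\le L+\mu$. If $e\neq0$, multiplying by $y/(x^2+y^2)$ and using $2xy\le x^2+y^2$ also gives $y\le L/2+\mu$; for $e=0$ this is trivial. Now (3.5) implies

$$\|STz-\bar z\|\le y+\tfrac14x+\beta\le\tfrac34L+\tfrac94\mu. \tag{3.6}$$

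Set $z^0=0$ and $z^{j+1}=STz^j$, so that $u^j=Tz^j$. By induction, $\|z^j-\bar z\|\le(3/4)^j\|\bar z\|+9\mu$, which proves the first assertion. If $u=TSu$, apply (3.6) to $z=Su$ to obtain $L\le9\mu$. □

For linear correctors we obtain the following form of [4, Theorem 3.1].

**Theorem 3.2.** *Let $U$ be closed and convex, assume (2.3), and let $u_\alpha$ solve (2.5).*

(a) *If $\alpha\to0$ and $(\eta+\delta)/\sqrt\alpha+r\eta/\alpha\to0$, then $u_\alpha\to u_*$.*

(b) *If (2.4) and (1.3) hold with $0<p\le2p_0-1$, then (1.5) holds without an additional term.*

In [4], convergence is proved under the stronger assumptions $(\eta+\delta)/\alpha\to0$ for $r=0$, and $\eta^2/\alpha^3+\delta/\alpha\to0$ for $r>0$. Part (b) is only a slight refinement of the estimate given there.

*Proof.* Let $S$ be the operator of Lemma 2.1, and put $e=u_\alpha-u_*$.

(a) Lemma 2.1 gives $\langle Se,e\rangle\le\frac12\|e\|_\alpha^2$. Thus (3.1), with $z=Su_\alpha$ and $z_*=u_*$, yields

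$$\tfrac12\|e\|_\alpha^2\le(\|KSu_*\|+\nu)\|e\|_\alpha-\langle u_*,e\rangle. \tag{3.7}$$

It follows that $\|e\|_\alpha$ is bounded, and hence $Ae\to0$. Every weak cluster point of $u_\alpha$ therefore lies in $U_*$. Since $u_*=\Pi_{U_*}0$, we obtain $\liminf\langle u_*,e\rangle\ge0$.

The operators $K$ and $S$ are commuting contractions. For $v\in\ker A$ we have $\|Sv\|\le\eta\|v\|/\sqrt\alpha$, and for $y\in F$ we have $\|KA^*y\|\le(\sqrt\alpha+\eta)\|y\|$. Since $\ker A+R(A^*)$ is dense, $KSu_*\to0$. Now (3.7) gives $\|e\|_\alpha\to0$.

(b) Theorem 3.1 applies with $z_*=u_*$, $\bar z=Su_*$ and $\beta=\|K(I-S)u_*\|$. We have $K(I-S)=\varphi(A_\eta^*A_\eta)$, where (2.3) gives

$$0\le\varphi(\lambda)\le\min\big\{1,\ (1+\sqrt{\lambda/\alpha})(1-\lambda g_\alpha(\lambda))\big\}.$$

By (2.4), $\lambda^{p/2}\varphi(\lambda)\le2\gamma\alpha^{p/2}$. Hence $\beta\le\big(2\gamma\alpha^{p/2}+\||A_\eta|^p-|A|^p\|\big)\|h\|$.

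We use the known inequality

$$\||A_\eta|^p-|A|^p\|\le C(1+|\ln\eta|)\eta^{\min\{1,p\}},$$

where $C$ depends on $p$ and $\|A\|$ ([11, p. 93]; see [4, Lemma 3.2(a)]). Its right-hand side is $O(\eta^{p/(p+1)})$, and $\eta^{p/(p+1)}\le\alpha^{p/2}+\eta/\sqrt\alpha$ by Young's inequality. □

### 3.3. Pointwise bounds

We come to the main result.

**Theorem 3.3.** *Let $U$ be given by (2.6), and let $u_*=\Pi_Uw$ with a $\kappa$-regular $w$. Let $u^j$ be generated by (2.2) with $S=S_t$.*

(a) *Suppose $A$ is injective. For each $t\in(0,1]$ there is $\alpha(t)>0$, independent of $w$ and $f$, such that*

$$\|u^j-u_*\|_\alpha\le(3/4)^j\|u_*\|+10\big(C_0\mathcal E_t(w)+\nu\big) \tag{3.8}$$

*whenever $t\le t_0(w)$, $\alpha\le\alpha(t)$ and $\eta\le\sqrt\alpha/8$.*

(b) *Suppose (2.7) holds. Then one may take $\alpha(t)=c_*t^{2a}$, with $c_*>0$ independent of $t$, $w$ and $f$. Suppose also that the gaps of $w$ belong to $H^{ap}(\Omega)$, where $0<ap\le m+1$. Then, for $\alpha=c_*t^{2a}$, $t\le t_0(w)$ and $\eta\le\sqrt\alpha/8$,*

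$$\|u^j-u_*\|_\alpha\le\Big(\frac34\Big)^j\|u_*\|+C\alpha^{p/2}+10\Big(\frac{\delta+\eta\|u_*\|}{\sqrt\alpha}+\frac{r\eta}\alpha\Big). \tag{3.9}$$

*The constant $C$ depends on $w$ only through the $H^{ap}$ norms of its gaps.*

(c) *In particular, let $p>0$ be arbitrary and choose $m\ge ap-1$. Assume (2.7), and suppose that $R(|A|^p)$ and the finite bounds lie in $H^{ap}(\Omega)$. Let the projected source condition (1.4) hold with $|A|^ph$ $\kappa$-regular. Then, with the parameters of* (b), *$\alpha\le1$ and $j\ge2p\ln(1/\alpha)$, the iterate $u^j$ satisfies (1.5). The choice $\alpha=(\eta+\delta)^{2/(p+1)}+(r\eta)^{2/(p+2)}$ gives*

$$\|u^j-u_*\|=O\big((\eta+\delta)^{p/(p+1)}+(r\eta)^{p/(p+2)}\big)\qquad\text{as }\eta,\delta\to0.$$

*Proof.* (a) For fixed $t$ and all sufficiently small $\alpha$,

$$C_0N_t(e)\le\frac{\|Ae\|}{\sqrt\alpha}+\frac18\|e\|,\qquad\forall e\in H. \tag{3.10}$$

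Otherwise there would be unit vectors $e^n$ with $Ae^n\to0$ and $C_0N_t(e^n)\ge1/8$. Since $A$ is injective, $e^n$ would converge weakly to zero. But $N_t$ depends on finitely many bounded linear functionals, so $N_t(e^n)\to0$, a contradiction.

Let $\alpha(t)$ be a value for which (3.10) holds, and let $\alpha\le\alpha(t)$. Lemma 3.3, (3.10) and $\eta\le\sqrt\alpha/8$ give

$$\|S_tv-u_*\|\le\frac{\|A_\eta(v-u_*)\|}{\sqrt\alpha}+\frac14\|v-u_*\|+C_0\mathcal E_t(w),\qquad v\in U.$$

Theorem 3.1, with $\bar z=z_*=u_*$ and $\beta=C_0\mathcal E_t(w)$, yields (3.8).

(b) Apply Lemma 3.4(a) with $\varepsilon=1/(8C_0)$. By (2.7), inequality (3.10) holds for $\alpha\le c_*t^{2a}$, where $c_*$ is any positive number not exceeding $(C_0C_\varepsilon c_A)^{-2}$. Lemma 3.4(b) gives $\mathcal E_t(w)\le Ct^{ap}=C'\alpha^{p/2}$, and (3.9) follows.

(c) Apply (b) to $w=|A|^ph$. Since $\ln(4/3)>1/4$, the assumption on $j$ gives $(3/4)^j\le\alpha^{p/2}$. For the indicated choice of $\alpha$, both $t$ and $\eta/\sqrt\alpha$ tend to zero. Hence the restrictions in (b) hold for small $\eta$ and $\delta$. □

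Part (a) may always be applied with $w=u_*$. For injective $A$, the method therefore converges without any source or density condition when $t\to0$, $\nu\to0$ and $j\to\infty$, subject to the stated restrictions. Note that the method uses $\kappa$ and a sufficiently small $c_*$; we have not computed a numerical value for the latter.

The parameter can be chosen by Lepskii's balancing principle, in the form used in [6]. Suppose that fixed bounds $\rho\ge\max\{1,\|u_*\|\}$ and $\bar r\ge r$ are known, and that $\eta+\delta>0$ is small. Put

$$\nu_i=2^i(\delta+\eta\rho)+4^i\bar r\eta,\qquad\mathcal I=\{i\ge0:\nu_i\le1/8\}.$$

For $i\in\mathcal I$, let $v^i$ be an iterate $u^j$ computed with $\alpha=4^{-i}=c_*t^{2a}$ and $(3/4)^j\rho\le\nu_i$. Let $n$ be the least index in $\mathcal I$ such that $\|v^n-v^i\|\le24\nu_i$ for all $i\in\mathcal I$ with $i\ge n$.

**Corollary 3.1.** *Under the assumptions on $A$, $U$ and $w$ in Theorem 3.3*(b), *this rule, which does not use $p$, gives*

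$$\|v^n-u_*\|=O\big((\eta+\delta)^{p/(p+1)}+(\bar r\eta)^{p/(p+2)}\big).$$

*Proof.* For $i\in\mathcal I$ we have $\eta\le2^{-i}/8$. By (3.9), there are $i_0$ and $C_1\ge1$, independent of the noise levels, such that

$$\|v^i-u_*\|\le C_12^{-ip}+11\nu_i,\qquad i\in\mathcal I,\ i\ge i_0.$$

Let $l$ be the least integer $\ge i_0$ with $C_12^{-lp}\le\nu_l$. Then $2^{-l(p+1)}\le2(\delta+\eta\rho)$ or $2^{-l(p+2)}\le2\bar r\eta$, so $2^{-lp}$ has the asserted order. For small noise levels $l>i_0$, whence $\nu_l\le4\nu_{l-1}\le C2^{-lp}$. In particular, $l\in\mathcal I$.

For $i\in\mathcal I$ with $i\ge l$ we have $\|v^i-u_*\|\le12\nu_i$. Therefore $n\le l$, and $\|v^n-u_*\|\le36\nu_l$. □

### 3.4. The role of the assumptions

In this subsection a *method* is an arbitrary map $\mathcal R:F\times(0,\infty)\to H$. It may depend on $U$ and on the exact operator $A$.

**Lemma 3.5.** *Let $v_k\in H$ and $\delta_k>0$, $k\ge1$, satisfy*

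$$\|v_{k+1}\|\le\|v_k\|/5,\qquad\delta_{k+1}\le\delta_k/2,\qquad\|Av_k\|\le\delta_k/2.$$

*For every method $\mathcal R$ there are $\theta_k\in\{0,1\}$ and $f_k\in F$ such that $u=\sum\theta_kv_k$ satisfies*

$$\|f_k-Au\|\le\delta_k,\qquad\|\mathcal R(f_k,\delta_k)-u\|\ge\|v_k\|/4\qquad\text{for all }k.$$

*Proof.* Having chosen $\theta_i$ for $i<k$, put $f_k=A\sum_{i<k}\theta_iv_i$. Choose $\theta_k$ so that $\sum_{i\le k}\theta_iv_i$ is at distance at least $\|v_k\|/2$ from $\mathcal R(f_k,\delta_k)$. The assertions follow from $\sum_{i>k}\|v_i\|\le\|v_k\|/4$ and $\sum_{i\ge k}\|Av_i\|\le\delta_k$. □

**Theorem 3.4.** *Let $A:H\to F$ be a bounded operator with nonclosed range, and let $0<\psi(\delta)=o(\sqrt\delta)$ as $\delta\to0$. There is a closed half-space $U$ with the following property. For every method $\mathcal R$ there is $f$ such that $r=0$, the normal solution satisfies (1.4) for every $p>0$, and*

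$$\limsup_{\delta\to0}\ \sup_{\|f_\delta-f\|\le\delta}\frac{\|\mathcal R(f_\delta,\delta)-u_*\|}{\psi(\delta)}=\infty.$$

*Proof.* Zero is an accumulation point of the spectrum of $|A|$. Start with $\varepsilon_1=1$. Given $\varepsilon_k$, choose an interval $[\tau_k,\sigma_k]\subset(0,\varepsilon_k]$, strictly to the left of the preceding ones, whose spectral subspace for $|A|$ contains a unit vector $\varphi_k$. Put $\mu_k=\tau_k^k$. Then choose $0<\varepsilon_{k+1}\le\varepsilon_k/20$ so small that

$$\delta_k:=12\mu_k\varepsilon_{k+1}^2\quad\text{satisfies}\quad\psi(\delta_k)\le\mu_k\varepsilon_{k+1}/k.$$

The vectors $\varphi_k$ are orthonormal. Define

$$c=\sum_i\varepsilon_i\varphi_i,\qquad c_k=\sum_{i\le k}\varepsilon_i\varphi_i,\qquad c_k'=c-c_k,\qquad U=\{u:\langle u,c\rangle\le0\}.$$

We have $1\le\|c_k\|\le\|c\|\le2$ and $\varepsilon_{k+1}\le\|c_k'\|\le2\varepsilon_{k+1}$. Moreover, $\|Ac_k\|\le\|c_k\|$ and $\|Ac_k'\|\le\varepsilon_{k+1}\|c_k'\|$. The orthogonal projection of $c_k$ onto $c^\perp$ is

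$$y_k=\frac{\|c_k'\|^2c_k-\|c_k\|^2c_k'}{\|c\|^2},\qquad\text{with}\quad\|y_k\|=\frac{\|c_k\|\,\|c_k'\|}{\|c\|}.$$

Hence $\varepsilon_{k+1}/2\le\|y_k\|\le2\varepsilon_{k+1}$ and $\|Ay_k\|\le6\varepsilon_{k+1}^2$.

Since $\mu_k$ decreases, Lemma 3.5 applies to $v_k=\mu_ky_k$. It gives $u=\sum\theta_kv_k$ and data $f_k$ with $\|f_k-Au\|\le\delta_k$ and

$$\|\mathcal R(f_k,\delta_k)-u\|\ge\mu_k\varepsilon_{k+1}/8\ge k\psi(\delta_k)/8.$$

Put $z=\sum\theta_k\mu_kc_k$. Since $\langle z,c\rangle\ge0$, the projection $\Pi_Uz$ is the orthogonal projection of $z$ onto $c^\perp$, which is $u$. For each $p>0$ we have $c_k=|A|^ph_k$ with $\|h_k\|\le2\tau_k^{-p}$, and $\sum\tau_k^{k-p}<\infty$. Thus $z\in R(|A|^p)$ for every $p>0$.

Finally, let $f=Au$. If $v\in U$ and $Av=f$, then $\langle u,v-u\rangle\ge\langle z,v-u\rangle=0$, because $z\perp\ker A$. So $u$ is the normal solution. □

For $p>1$ and $\eta=0$, estimate (1.5) would give the rate $\delta^{p/(p+1)}=o(\sqrt\delta)$. Hence no method satisfies (1.5) under (1.4) with $p>1$ on all convex sets. The last example concerns the setting of Theorem 3.3 itself.

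**Example 3.1.** *Let $\Omega=(0,\pi)$, and let $A$ be the operator of Example 2.1.*

(a) *Let $U=\{u\ge0\}$, $u_*=(\sin2x)^+$ and $f=Au_*$. Theorem 3.3*(c) *applies for every $p$. Nevertheless, with exact data, every method (2.5) subject to (2.3) has $\|u_\alpha-u_*\|\ge c\alpha^{7/4}$ for small $\alpha$. Thus these methods violate (1.5) for $p>7/2$, whatever their qualification.*

(b) *The density condition cannot be omitted. For $U=\{u\ge0\}$ and $f=Au_*$, no method has error $o(\delta^{6/7})$ for every solution $u_*=w^+$ with $w\in C_c^\infty(\Omega)$, although these solutions satisfy (1.4) for all $p$.*

(c) *For $U=\{|u|\le1\}$, no method can improve the exponent $p/(p+1)$ of $\delta$ uniformly over $u_*=|A|^ph\in U$ with $\|h\|\le1$. The same holds for the exponent $p/(p+2)$ of $\eta$, if $r\le1$ and perturbations of $A$ with values in $H\oplus\mathbb R$ are admitted.*

*Proof.* The operator $A$ has the eigenfunctions $\varphi_n=\sqrt{2/\pi}\sin nx$, with eigenvalues $n^{-2}$.

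(a) The function $\sin2x$ is a $\frac18$-regular eigenfunction, so Theorem 3.3(c) applies. Let $E$ be the spectral projection of $A^*A$ for $[0,\alpha/2]$. For odd $n$,

$$\Big|\int_0^{\pi/2}\sin2x\sin nx\,dx\Big|=\frac2{|n^2-4|}.$$

Hence $\|Eu_*\|^2\ge c\alpha^{3/4}$ for small $\alpha$. By Lemma 2.1, $I-S\ge E/2$.

Put $e=u_\alpha-u_*$. Testing (2.5) with $v=0$ and $v=2u_\alpha$, and using the boundedness of $u_\alpha$, we get

$$\tfrac\alpha2\|Eu_\alpha\|^2\le\alpha\langle(I-S)u_\alpha,u_\alpha\rangle=-\langle Ae,Au_\alpha\rangle\le C\|e\|.$$

Either $\|e\|\ge\|Eu_*\|/2$ or $\|Eu_\alpha\|\ge\|Eu_*\|/2$. In both cases $\|e\|\ge c\alpha^{7/4}$.

(b) Take smooth functions $\zeta_k\ge0$ with disjoint supports in $[1,2]$, where $\zeta_k=1$ near a point $x_k$. Put

$$w_k(x)=\mu_k\zeta_k(x)\big(\ell_k^2-(x-x_k)^2\big).$$

Choose $\mu_k>0$ so that $\|w_k\|_{C^k}\le2^{-k}$ for all $\ell_k\in(0,1]$. For small $\ell_k$, the function $v_k=w_k^+$ satisfies

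$$\|v_k\|=c\mu_k\ell_k^{5/2},\qquad\|Av_k\|\le C\|v_k\|_{L^1}=C'\mu_k\ell_k^3=:\delta_k/2.$$

Thus $\|v_k\|=c'\mu_k^{1/6}\delta_k^{5/6}$. If $\ell_k$ decreases fast enough, then $\|v_k\|\ge\delta_k^{6/7}$ and Lemma 3.5 applies. It remains to note that $\sum\theta_kv_k=(\sum\theta_kw_k)^+$ and $\sum\theta_kw_k\in C_c^\infty(\Omega)$.

(c) This is the classical two-point argument. Put $\sigma=n^{-2}$. The solutions $0$ and $\sigma^p\varphi_n$ have data at distance $\sigma^{p+1}$, which proves the first assertion.

For the second, take $f=(0,1)$ and $\eta=\sigma^{p+2}$. The operators $u\mapsto(Au,0)$ and $u\mapsto(Au,\eta\langle u,\varphi_n\rangle)$ are at distance $\eta$, and both satisfy (2.7). The corresponding solutions are $0$ and $\eta(\sigma^2+\eta^2)^{-1}\varphi_n$. Each satisfies (1.3) for its own operator with $\|h\|\le1$, and each has $r\le1$. Their distance is at least $\frac12\eta^{p/(p+2)}$. □
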